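# A First-Step Proof of Type-I Error Control for the Sequential Multinomial Test

Claude

*Autonomous unpublished manuscript*

### Abstract

The multinomial-Dirichlet test of Lindon and Malek monitors the group counts of a randomized experiment and rejects the intended assignment probabilities once the posterior odds reach $1/u$. Their main theorem states that a true null is rejected with probability at most $u$, for every prior and however long the monitoring lasts. We prove this by an induction with a single displayed line. After one observation, the remainder of the test is the same test with a new prior and a new level, and the new levels average to the old one. The proof needs no martingale theorem, stopping time or change of measure. We also shorten the two proofs concerning power. The growth rate of the odds is obtained from the strong law of large numbers alone. The bound on the rejection time is obtained, in a sharper form, from the midpoint rule and one binomial tail bound. An example shows that the condition on the prior used in the original proof of this last bound cannot simply be dropped.

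## 1 Introduction

An experiment that assigns units to groups at random makes a checkable promise about the sizes of those groups. When the recorded counts disagree with the intended probabilities, something has usually gone wrong with assignment or data collection (Fabijan et al., 2019). The experimenter would like to learn this early, but repeating a fixed-sample test as data accumulate inflates its false positive probability (Armitage et al., 1969).

Lindon and Malek (2020), henceforth LM, address this by monitoring the Bayes factor of Good (1967). Their main result, Theorem 3.1, bounds the Type-I error uniformly over time. It reappears as Theorem 2.2 of Lindon and Malek (2022). Their Theorems 3.2 and 3.3 describe what happens when the null is false.

There are two standard routes to the Type-I error bound. LM show that the odds form a martingale and invoke the inequality of Ville (1939). That inequality is usually proved by stopping the process at its first crossing and applying optional stopping (Howard et al., 2020; Ramdas and Manole, 2023), or by telescoping the stopped process (de la Peña et al., 2026). The second route, the simplest we know of in the testing literature, goes back to Wald (1945) and Robbins (1970). It introduces the law of the data under the Bayesian alternative, partitions the rejection event by the first crossing time, and compares the two laws on each piece.

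Our proof works under the null alone and conditions only on the first observation. Induction on the horizon is an old device, familiar from gambling theory (Dubins and Savage, 1965) and from arguments about betting strategies on binary strings (Downey and Hirschfeldt, 2010). We claim no novelty for the device. The point here is that conjugacy makes this family of tests closed under conditioning, so the induction can be run on the rejection probability itself, with no general inequality in between.

Section 2 defines the test and records its restart property. Section 3 states the results, Section 4 gives two examples, and Section 5 compares the arguments with earlier ones. Complete proofs are in the appendices. The proof of the main theorem is Appendix B.

## 2 The Sequential Multinomial Test

Let $d\ge2$ and let $\triangle^d$ be the set of probability vectors on $\{1,\dots,d\}$. Under $\mathbb P_\theta$, the labels $x_1,x_2,\dots\in\{1,\dots,d\}$ are independent with distribution $\theta$. Write $S_n=(S^n_1,\dots,S^n_d)$ for the counts after $n$ observations, $\hat\theta_n=S_n/n$ for the frequencies, and $e_i$ for the $i$th unit vector. For vectors $v,w$, put $|v|=\sum_i v_i$, $v^w=\prod_i v_i^{w_i}$ and $\mathrm{Beta}(v)=\prod_i\Gamma(v_i)/\Gamma(|v|)$.

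The null hypothesis is $\theta=\theta_0$. The alternative has a Dirichlet prior with parameter $\alpha=\alpha_0\in(0,\infty)^d$. With unit prior odds, the posterior odds are

$$
O_n(\theta_0)=\frac{\mathrm{Beta}(\alpha+S_n)}{\mathrm{Beta}(\alpha)\,\theta_0^{S_n}}
=\prod_{j=1}^n\frac{\alpha_{j-1,x_j}}{|\alpha_{j-1}|\,\theta_{0,x_j}},
\qquad \alpha_j=\alpha+S_j \tag{1}
$$

(see Appendix A). In particular $O_0=1$. We allow $\theta_0$ to have zero entries, with the conventions $0^0=1$ and $1/0=\infty$.

The *test with prior $\alpha$ and level $u$* rejects as soon as $uO_n(\theta_0)\ge1$, where $n\ge0$. Any $u\ge0$ is permitted, and a level $u\ge1$ means immediate rejection.

Suppose that $u<1$ and $x_1=i$. The first factor in Equation 1 can be absorbed into $u$. The other factors are the odds computed from $x_2,x_3,\dots$ with prior $\alpha+e_i$. What remains is therefore the same test, applied to fresh data, with parameters changed by

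$$
(\alpha,\;u)\ \longmapsto\ \Big(\alpha+e_i,\ \frac{u\,\alpha_i}{|\alpha|\,\theta_{0,i}}\Big). \tag{2}
$$

Here and below, $\alpha_i$ with a label $i$ denotes a coordinate of the prior parameter.

## 3 Theoretical Results

The theorems are numbered as in LM.

**Theorem 3.1.** *(Time-Uniform Type-I Error)* For every $\theta_0\in\triangle^d$, every $\alpha\in(0,\infty)^d$ and every $u\in[0,1]$,

$$
\mathbb P_{\theta_0}\big(\exists n\in\mathbb N:\ O_n(\theta_0)\ge 1/u\big)\le u .
$$

The reason can be read from Equation 2. Label $i$ occurs with probability $\theta_{0,i}$, which cancels the $\theta_{0,i}$ in the new level. That label thus receives the share $\alpha_i/|\alpha|$ of the error budget, and the shares sum to one. Appendix B writes out the induction. Taking $\theta_0$ to be the true parameter and passing to complements gives the coverage statement.

**Corollary 3.1.** *(Confidence Sequences)* Let $I_n(u)=\{\theta\in\triangle^d:O_n(\theta)<1/u\}$. For every $\theta$, $\alpha$ and $u\in[0,1]$,

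$$
\mathbb P_\theta\big(\theta\in I_n(u)\text{ for all }n\big)\ge1-u .
$$

We turn to false nulls. Write $D_{KL}(p\|q)=\sum_i p_i\log(p_i/q_i)$.

**Theorem 3.2.** *(Growth of the Posterior Odds)* For all $\theta_*,\theta_0\in\triangle^d$ and every $\alpha\in(0,\infty)^d$,

$$
\frac1n\log O_n(\theta_0)\to D_{KL}(\theta_*\|\theta_0)\qquad\mathbb P_{\theta_*}\text{-a.s.}
$$

Hence, for $u>0$, a false null is rejected almost surely. LM explain this limit informally by the convergence of the predictive probabilities, but prove it through a general theorem of Walker et al. (2004). Appendix C shows that their informal idea suffices.

For finite samples, fix $u\in(0,1]$. Write $k=|\alpha|$ and $(a)_s=a(a+1)\cdots(a+s-1)$, and set

$$
\tau=\inf\{n\ge1:O_n(\theta_0)\ge1/u\},\qquad
C_n=\frac1n\log\frac{(k)_n}{u\,(n/e)^n}.
$$

**Lemma 3.1.** Suppose that $\alpha_i\ge1/2$ for all $i$. Then, for every $n\ge1$ and every data sequence, $C_n\ge0$ and

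$$
uO_n(\theta_0)\ge\exp\Big(n\big[D_{KL}(\hat\theta_n\|\theta_0)-C_n\big]\Big).
$$

The proof, in Appendix D, uses only concavity of the logarithm.

**Theorem 3.3.** *(Time to Rejection)* Suppose that $\alpha_i\ge1/2$ for all $i$, and let $\Delta=\|\theta_*-\theta_0\|_1>0$. Whenever $\Delta\ge\sqrt{2C_n}$,

$$
\mathbb P_{\theta_*}(\tau\le n)\ge1-\exp\Big(-\frac n2\big(\Delta-\sqrt{2C_n}\big)^2\Big).
$$

LM express their bound through a larger threshold $D_n$, defined by

$$
nD_n=\log\frac{\mathrm{Beta}(\alpha)}{u}+\Big(k+n-\frac12\Big)\log(k+n)-n\log n+\frac1{12(k+n)}-\frac{d-1}2\log2\pi. \tag{3}
$$

**Corollary 3.2.** Under the assumptions on $\alpha$ and $\theta_*$ in Theorem 3.3, let $N=\min\{n\ge1:\Delta\ge\sqrt{2D_n}\}$. For all $n\ge N$,

$$
\mathbb P_{\theta_*}(\tau\le n)\ge1-\exp\Big(-\frac n2\big(\Delta-\sqrt{2D_n}\big)^2\Big). \tag{4}
$$

Both results are proved in Appendix E. The bound in LM's Appendix E is Equation 4 with a factor 2 before the exponential. Their Equation 14, which also omits the $n$ in the exponent, is weaker still. The condition $\alpha_i\ge1/2$ is absent from their statement but is assumed in their Appendix D. Section 4.2 shows that some such condition is needed for the Appendix E bound.

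**Remark 3.1.** Lemma 3.1 and Theorem 3.3 hold for every prior once $\frac1n\sum_{i:\alpha_i<1/2}\log(n/\alpha_i)$ is added to $C_n$. See Appendix D.

## 4 Examples

### 4.1 The Error Budget in an A/B Test

Take $\theta_0=(\frac12,\frac12)$, $\alpha=(1,1)$ and $u=0.06$. If the first unit falls in group 1, Equation 2 gives prior $(2,1)$ and level $0.06$. The second unit then leads either to prior $(3,1)$ and level $0.08$, or to prior $(2,2)$ and level $0.04$. These outcomes are equally likely under the null. If both continuations respect their levels, the false positive probability is at most $\frac12(0.08)+\frac12(0.04)=0.06$. This is the induction step of Appendix B.

### 4.2 Rejection Time Under Small Prior Weights

Take $\theta_0=(\frac12,\frac12)$, $\alpha=(\frac14,\frac14)$ and $0<u<1$. Since $k=1/2$ and $\mathrm{Beta}(\alpha)>\sqrt{2\pi}$, Equation 3 gives $0<nD_n\le c$ for a constant $c$.

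For large $n$, let $\theta_*^{(n)}=(\frac12+\frac h{\sqrt n},\frac12-\frac h{\sqrt n})$, where $2h>\sqrt{2c}$. Then $\Delta=2h/\sqrt n$ and $n\ge N$. Equation 4, even with the factor 2, would give

$$
\mathbb P_{\theta_*^{(n)}}(\tau\le n)\ge1-2e^{-(2h-\sqrt{2c})^2/2}.
$$

Fix $h$ so large that the right side exceeds $u$.

The likelihood ratio of $\theta_*^{(n)}$ to $\theta_0$ on $n$ observations has null second moment $(1+4h^2/n)^n\le e^{4h^2}$. For $m\le n$, the Cauchy-Schwarz inequality therefore gives

$$
\mathbb P_{\theta_*^{(n)}}(\tau\le n)\le\mathbb P_{\theta_*^{(n)}}(\tau\le m)+e^{2h^2}\,\mathbb P_{\theta_0}(m<\tau<\infty)^{1/2}.
$$

As $n\to\infty$, the first term tends to $\mathbb P_{\theta_0}(\tau\le m)\le u$. The second term tends to zero as $m\to\infty$. The limit superior of the left side is thus at most $u$, so the bound fails for this prior.

## 5 Discussion

The proof of Theorem 3.1 consists of the restart rule, the law of total probability for one observation, and the identity $\sum_i\alpha_i/|\alpha|=1$. Compared with the martingale route, it removes the filtration, the stopped process and the maximal inequality. Compared with the Wald-Robbins route, it removes the second law on sequences, the partition by first crossing time and the change of measure. The Wald-Robbins proof is itself only a few lines long, so the saving over it lies in the objects and facts required rather than in length. Reading $uO_n$ as the level available to the rest of the experiment is close to the conditional error principle of adaptive trials (Müller and Schäfer, 2001) and to the interpretation of sequential tests in Koning and van Meer (2025).

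For the power results, the saving over LM is also one of length. Theorem 3.2 needs no martingale strong law, variance condition or posterior consistency theory. Lemma 3.1 is a regret bound of the kind known in universal coding (Krichevsky and Trofimov, 1981; Willems et al., 1995; see also Orabona and Pál, 2016, Lemma 14). We obtain it from the midpoint rule, a classical way to estimate factorials (Borwein and Corless, 2018). Stirling's formula enters only to translate our threshold into that of LM.

Finally, LM control $\hat\theta_n$ in every direction through the $L_1$ inequality of Weissman et al. (2003), whose proof is a union bound over sets of labels. Rejection only requires control of the one set on which $\theta_*$ exceeds $\theta_0$. This is why a single binomial tail suffices and no prefactor appears.

## References

P. Armitage, C. K. McPherson, and B. C. Rowe. Repeated significance tests on accumulating data. *J. Roy. Statist. Soc. A*, 132:235–244, 1969.

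J. M. Borwein and R. M. Corless. Gamma and factorial in the Monthly. *Amer. Math. Monthly*, 125, 2018. arXiv:1703.05349.

V. H. de la Peña, M. J. Klass, V. K. de la Peña, A. Ly, L. Neishloss, and F. Lin. The exact Ville identity with applications to e-values. arXiv:2607.04620, 2026.

R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

A. Fabijan, J. Gupchup, S. Gupta, J. Omhover, W. Qin, L. Vermeer, and P. Dmitriev. Diagnosing sample ratio mismatch in online controlled experiments. In *KDD*, pages 2156–2164, 2019.

I. J. Good. A Bayesian significance test for multinomial distributions. *J. Roy. Statist. Soc. B*, 29:399–431, 1967.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surveys*, 17:257–317, 2020.

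N. W. Koning and S. van Meer. Anytime validity is free: inducing sequential tests. Preprint, 2025.

R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory*, 27:199–207, 1981.

M. Lindon and A. Malek. Sequential testing of multinomial hypotheses with applications to detecting implementation errors and missing data in randomized experiments. arXiv:2011.03567, version of November 2020.

M. Lindon and A. Malek. Anytime-valid inference for multinomial count data. In *NeurIPS*, 2022.

H.-H. Müller and H. Schäfer. Adaptive group sequential designs for clinical trials. *Biometrics*, 57:886–891, 2001.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. arXiv:1602.04128, 2016.

A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41:1397–1409, 1970.

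J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16:117–186, 1945.

S. Walker, P. Damien, and P. Lenk. On priors with a Kullback-Leibler property. *J. Amer. Statist. Assoc.*, 99:404–408, 2004.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories, 2003.

F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory*, 41:653–664, 1995.

## A Product Form of the Posterior Odds

The identity $\Gamma(a+1)=a\Gamma(a)$ gives $\mathrm{Beta}(v+e_i)/\mathrm{Beta}(v)=v_i/|v|$. Applying this once per observation proves Equation 1.

## B Bounding the Type-I Error

*Proof of Theorem 3.1.* Let $f_m(\alpha,u)$ be the null probability that the test with prior $\alpha$ and level $u$ rejects within $m$ observations. We show by induction on $m$ that $f_m(\alpha,u)\le u$ for all $\alpha$ and all $u\ge0$.

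For $u\ge1$ there is nothing to prove. For $u<1$ we have $f_0(\alpha,u)=0$. For $m\ge1$, conditioning on $x_1$ and using Equation 2 gives

$$
f_m(\alpha,u)=\sum_{i:\,\theta_{0,i}>0}\theta_{0,i}\,f_{m-1}\Big(\alpha+e_i,\ \frac{u\,\alpha_i}{|\alpha|\,\theta_{0,i}}\Big)\ \le\ \sum_{i}\frac{u\,\alpha_i}{|\alpha|}=u .
$$

Letting $m\to\infty$ proves the theorem. $\square$

## C Asymptotics of the Posterior Odds

*Proof of Theorem 3.2.* Almost surely, only labels with $\theta_{*,i}>0$ occur and $\hat\theta_n\to\theta_*$. Work on this event. If $\theta_{0,i}=0<\theta_{*,i}$ for some $i$, then $O_n=\infty$ eventually and the divergence is also infinite. Otherwise, Equation 1 gives

$$
\frac1n\log O_n(\theta_0)=\sum_{i:\,\theta_{*,i}>0}\hat\theta_{n,i}\log\frac{\theta_{*,i}}{\theta_{0,i}}
+\frac1n\sum_{j=1}^n\log\frac{\alpha_{j-1,x_j}}{|\alpha_{j-1}|\,\theta_{*,x_j}} .
$$

The first sum tends to $D_{KL}(\theta_*\|\theta_0)$. Since $(\alpha+S_j)/(|\alpha|+j)\to\theta_*$ and there are finitely many labels, the terms of the second sum tend to zero. So does their average. $\square$

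## D A Subset of the Rejection Region

*Proof of Lemma 3.1.* Concavity gives $\log(j+\frac12)\ge\int_j^{j+1}\log t\,dt$. Hence, for $a\ge1/2$ and every integer $s\ge0$,

$$
(a)_s\ \ge\ \prod_{j=0}^{s-1}\Big(j+\frac12\Big)\ \ge\ \exp\int_0^s\log t\,dt=(s/e)^s. \tag{5}
$$

Taking $a=k$ and $s=n$ shows that $C_n\ge0$. Grouping the factors of Equation 1 by label,

$$
O_n(\theta_0)=\frac{\prod_i(\alpha_i)_{S_i^n}}{(k)_n\,\theta_0^{S_n}}
\ \ge\ \frac{\prod_i(S_i^n/e)^{S_i^n}}{(k)_n\,\theta_0^{S_n}}
=\frac{(n/e)^n}{(k)_n}\,e^{nD_{KL}(\hat\theta_n\|\theta_0)} .
$$

Multiplying by $u$ completes the proof. $\square$

*Proof of Remark 3.1.* For $0<a<1/2$ and $1\le s\le n$,

$$
(a)_s\ge a\,(s-1)!\ge\frac an\,s!\ge\frac an\,(s/e)^s .
$$

The resulting bound also holds for $s=0$. Using it in place of Equation 5 for the small coordinates proves the lemma's inequality with the enlarged $C_n$. The enlarged $C_n$ is nonnegative: use Equation 5 if $k\ge1/2$, and otherwise use the bound above with $a=k$, $s=n$ and $\alpha_i\le k$. The proof of Theorem 3.3 below uses no other property of $C_n$. $\square$

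## E Bounding the Rejection Time

For a set $A$ of labels, write $p(A)=\sum_{i\in A}p_i$. We use two textbook inequalities. Pinsker's inequality states that $p(A)-q(A)\le\sqrt{D_{KL}(p\|q)/2}$. The inequality of Hoeffding (1963) states that an average of $n$ independent Bernoulli variables falls at least $t\ge0$ below its mean with probability at most $e^{-2nt^2}$.

*Proof of Theorem 3.3.* Let $A=\{i:\theta_{*,i}>\theta_{0,i}\}$, so that $\theta_*(A)-\theta_0(A)=\Delta/2$. If $\tau>n$, then $D_{KL}(\hat\theta_n\|\theta_0)<C_n$ by Lemma 3.1. Pinsker's inequality then gives

$$
\hat\theta_n(A)\le\theta_0(A)+\sqrt{C_n/2}=\theta_*(A)-\tfrac12\big(\Delta-\sqrt{2C_n}\big).
$$

By Hoeffding's inequality, this event has probability at most $\exp\big(-\frac n2(\Delta-\sqrt{2C_n})^2\big)$. $\square$

*Proof of Corollary 3.2.* It suffices to show that $C_n\le D_n$ and that $D_n$ is nonincreasing. For $n\ge N$ we then have $C_n\le D_n\le D_N\le\Delta^2/2$, and Theorem 3.3 applies.

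Let $\mu(y)=\log\Gamma(y)-(y-\frac12)\log y+y-\frac12\log2\pi$. Stirling's bound states that $\mu(y)\le1/(12y)$ for $y>0$. Let $g(t)$ be the right side of Equation 3 with $n$ replaced by a real $t\ge0$, where $0\log0=0$. Substituting $(k)_n=\Gamma(k+n)/\Gamma(k)$ gives, for integers $n\ge0$,

$$
g(n)=\log\frac{(k)_n}{u\,(n/e)^n}
+\Big[\frac1{12(k+n)}-\mu(k+n)\Big]
+\sum_i\Big[\log\Gamma(\alpha_i)+\alpha_i-\tfrac12\log2\pi\Big].
$$

The first bracket is nonnegative. For the others, the tangent at 2 to the convex function $\log\Gamma$ gives $\log\Gamma(a+1)\ge(1-\gamma)(a-1)$, where $\gamma$ is Euler's constant. Thus, for every $a>0$,

$$
\log\Gamma(a)+a\ \ge\ (2-\gamma)a-\log a-(1-\gamma)\ \ge\ \gamma+\log(2-\gamma)\ >\ 0.92\ >\ \tfrac12\log2\pi ,
$$

where the second step minimizes over $a$. All brackets are therefore nonnegative, so $D_n\ge C_n$ and $g(0)\ge0$.

Finally, $k\ge d/2\ge1$. For $t>0$ and $y=k+t$,

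$$
g''(t)=-\frac{k}{ty}+\frac1{2y^2}+\frac1{6y^3}\ \le\ \frac{-1+\frac12+\frac16}{y^2}<0 .
$$

Since $g$ is concave on $[0,\infty)$ and $g(0)\ge0$, the ratio $g(n)/n=D_n$ is nonincreasing. $\square$
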